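# Associative Embeddings, Orthogonal Designs and the Trace Parameter of Homogeneous Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmieta and Alizadeh obtain the optimal barrier parameter 2 for the quadratic cone by embedding it in a Clifford algebra and scaling down the trace. We ask how far this device can go. For every homogeneous cone we determine the least parameter of a self-concordant barrier $-\kappa\ln\det L$, where $L$ ranges over the linear matrix inequalities of all sizes that describe the cone without auxiliary variables. The minimum is attained, and it is a rational number determined by the representations of certain associative algebras. It equals 17 for the exceptional symmetric cone, whose rank is 3, and it is unbounded over homogeneous cones of rank 3. The proof reduces the problem to the best rates of real, complex and quaternionic orthogonal designs. We show that the best quaternionic rate for $k$ columns is $(k+3)/(4k)$.

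## 1 Introduction

Suppose that we wish to solve the cone LP

$$\min\{\langle c,z\rangle : Az=b,\ z\in\mathcal K\}$$

by semidefinite programming. We write $\mathcal K=\{z: L(z)\succeq 0\}$, where $L$ is a linear map into the real symmetric $N\times N$ matrices. The barrier $-\ln\det L$ has parameter $N$, so path-following methods halve the duality gap in $\mathcal O(\sqrt N)$ iterations [NN94].

Schmieta and Alizadeh [SA98] observed that larger matrices can give a better bound. If eigenvalues are always repeated, the trace may be multiplied by a small constant $\kappa$, and $N$ is replaced by $r=\kappa N$. Their Clifford embedding of the quadratic cone has $N=2^n$ and $r=2$. In the same way they reach the rank of every symmetric cone that does not involve the $3\times3$ hermitian matrices over the octonions.

This suggests a question. *What is the least $r$ that any embedding of a given cone can achieve?* We allow matrices of any size and do not ask $L$ to preserve any product. We do not allow auxiliary variables. We call the answer the *trace parameter* $r(\mathcal K)$.

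In this paper we compute $r(\mathcal K)$ for all cones defined by inequalities

$$\begin{pmatrix} t_i & v_i^T\\ v_i&\phi_i(x)\end{pmatrix}\succeq 0,\qquad i=1,\dots,q, \tag{1}$$

where $x,t_i,v_i$ are independent variables and the $\phi_i$ are linear maps that equal the identity at a common point. Every homogeneous cone has this form. The values of $\phi_i$ generate an associative algebra, which is a sum of full matrix algebras over $\mathbb R$, $\mathbb C$ or $\mathbb H$. Let the summand $\alpha$ consist of the $n_{i\alpha}\times n_{i\alpha}$ matrices over $\mathbb D_{i\alpha}$, acting with multiplicity $k_{i\alpha}$. Our main result is

$$r(\mathcal K)=\sum_{i=1}^q\Big(1+\sum_\alpha n_{i\alpha}\,c_{\mathbb D_{i\alpha}}(k_{i\alpha})\Big), \tag{2}$$

where

$$c_{\mathbb R}(k)=1,\qquad c_{\mathbb C}(k)=\frac{2\lceil k/2\rceil}{\lceil k/2\rceil+1},\qquad c_{\mathbb H}(k)=\frac{4k}{k+3}. \tag{3}$$

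We also construct embeddings that attain (2). Here are three consequences.

1. The exceptional cone has trace parameter 17.
2. There are homogeneous cones of rank 3 and arbitrarily large dimension $n$ whose trace parameter is $n-\mathcal O(\log n)$.
3. Let $X$ be hermitian of order $n\ge2$ over $\mathbb D$, and let $V$ be $n\times k$. The cone defined by $t\ge \mathrm{Tr}(V^*X^{-1}V)$, $X\succ0$, has trace parameter $1+n\,c_{\mathbb D}(k)$. This need not be an integer.

These results concern barrier parameters and the iteration bounds derived from them. They are not lower bounds on the running time of algorithms. In particular, methods that work inside the Jordan algebra treat the exceptional cone with parameter 3 [SA03].

We now review earlier work. Chua [Chu03] and Faybusovich [Fay02] showed that homogeneous cones are slices of semidefinite cones. Güler and Tunçel [GT98] proved that the best parameter among all self-concordant barriers of such a cone is its rank. Gouveia, Ito and Lourenço [GIL24] study the least degree of a polynomial vanishing on the boundary. This degree is a lower bound for $r(\mathcal K)$, but they show that it is at most $2^{\rho-1}$ in rank $\rho$. The matroid obstructions of Brändén [Brä11] and Amini and Brändén [AB18] imply that no power of the exceptional determinant has a definite determinantal representation. This rules out an embedding with $r=3$, but does not give the best value.

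The smallest matrix size for the quadratic cone was studied by Kummer [Kum16] and determined by Li and Shu [LS26]. Bounds on size alone do not control $r$, as the Clifford embedding shows. Netzer and Thom [NT12] related determinantal representations of powers of quadratic polynomials to Clifford algebras.

The numbers (3) are reciprocals of the best rates of orthogonal designs, which are used as space-time codes. The real value is classical [TJC99]. Liang [Lia03] obtained the complex value for designs whose nonzero entries are single variables up to sign and conjugation. Wang and Xia [WX03] proved it for all designs with $k\le4$ and conjectured it in general. Formula (2) needs arbitrary designs, so we derive the complex value from the lemma that we use for the quaternions. Quaternionic designs are studied in [SFA+08]; their best rate appears to be new.

Section 2 contains the definitions. In section 3 we reduce the problem to orthogonal designs and prove (2). In section 4 we apply the formula to homogeneous and symmetric cones. Section 5 concludes the paper.

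## 2 Definitions and Notation

Throughout, $\mathcal K\neq\{0\}$ is a closed, pointed convex cone with nonempty interior $\mathcal K^+$. All spaces are finite-dimensional.

**Definition 1** *A description of $\mathcal K$ of size $N$ is a linear map $L$ into the real symmetric $N\times N$ matrices such that $\mathcal K^+=\{z:L(z)\succ0\}$. Its multiplicity is*

$$m(L)=\min_{z\in\partial\mathcal K}\dim\ker L(z).$$

It follows that $\mathcal K=\{z:L(z)\succeq0\}$. Conversely, any linear matrix inequality defining $\mathcal K$ becomes a description once the common kernel of its matrices is removed. Hermitian matrices over $\mathbb C$ or $\mathbb H$ are included through their real representations.

**Lemma 1** *For a description $L$ and $\kappa>0$ the following are equivalent.*

*(a) $\|Y\|_2^2\le\kappa\,\mathrm{Tr}\,Y^2$ for all $Y=L(z)^{-1/2}L(h)L(z)^{-1/2}$ with $z\in\mathcal K^+$ and $h$ arbitrary. Here $\|\cdot\|_2$ is the operator norm.*

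*(b) $f=-\kappa\ln\det L$ is self-concordant, that is, $|D^3f[h,h,h]|\le2(D^2f[h,h])^{3/2}$ on $\mathcal K^+$.*

*(c) $\kappa\, m(L)\ge1$.*

**Proof:** We have $D^2f[h,h]=\kappa\,\mathrm{Tr}\,Y^2$ and $D^3f[h,h,h]=-2\kappa\,\mathrm{Tr}\,Y^3$. So (a) implies (b).

Assume (b). Take $z\in\partial\mathcal K$ with $\dim\ker L(z)=m$, and $h\in\mathcal K^+$. Then $\det L(z+sh)=s^mg(s)$ with $g(0)>0$. Along this ray $s^2f''\to\kappa m$ and $s^3f'''\to-2\kappa m$ as $s\downarrow0$. Hence $\kappa m\le(\kappa m)^{3/2}$, which gives (c).

Assume (c), and let $\lambda$ be an eigenvalue of largest modulus of $Y\ne0$. Then $I-Y/\lambda$ is positive semidefinite and singular, so $z-h/\lambda\in\partial\mathcal K$. Thus $\lambda$ occurs at least $m(L)$ times, and (a) follows. ∎

The barrier in (b) is logarithmically homogeneous with parameter $\kappa N$. This leads to the following definition.

**Definition 2** *The trace parameter $r(\mathcal K)$ is the infimum of $N/m(L)$ over all descriptions of $\mathcal K$.*

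**Remark 1** In [SA98] one works in a Jordan algebra $\mathcal S$ of symmetric matrices on which $\|X\|_2^2\le\kappa\,\mathrm{Tr}X^2$. If a description takes values in $\mathcal S$, then the matrices $Y$ lie in $\mathcal S$ and (a) holds. So $r(\mathcal K)$ is a lower bound for every such embedding.

Separate positive weights for diagonal blocks $L_b$ of sizes $N_b$ give nothing more. If $-\sum\kappa_b\ln\det L_b$ is self-concordant, the proof above shows that $\sum\kappa_b\dim\ker L_b(z)\ge1$ on $\partial\mathcal K$. Repeating each block $\lceil j\kappa_b\rceil$ times gives multiplicity at least $j$. Letting $j\to\infty$ we get $\sum\kappa_bN_b\ge r(\mathcal K)$.

A *pencil* on a euclidean space $M$ is a linear map $\phi$ from a real vector space $\mathcal E$ to the self-adjoint operators on $M$. The orthogonal complement of an invariant subspace is invariant. Hence there is an orthogonal decomposition

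$$M\cong\bigoplus_\alpha M_\alpha^{\,k_\alpha} \tag{4}$$

in which the *constituents* $M_\alpha$ are irreducible and pairwise nonisomorphic.

By the theorems of Schur and Frobenius, the operators on $M_\alpha$ that commute with $\phi$ form an algebra $\mathbb D_\alpha\in\{\mathbb R,\mathbb C,\mathbb H\}$. Its self-adjoint elements are real scalars, because their eigenspaces are invariant. Consequently the adjoint is conjugation in $\mathbb D_\alpha$, and (4) may be taken isometric. We write $d_\alpha=\dim_{\mathbb R}\mathbb D_\alpha$ and $\dim M_\alpha=d_\alpha n_\alpha$.

**Definition 3** *Let $\phi_1,\dots,\phi_q$ be pencils from $\mathcal E$ on spaces $M_1,\dots,M_q$, which may be zero. Assume that $\bigcap_i\ker\phi_i=0$ and that some $e\in\mathcal E$ has $\phi_i(e)=I$ for all $i$. The associated bordered cone is the set of $z=(x,t_1,v_1,\dots,t_q,v_q)$, with $x\in\mathcal E$, $t_i\in\mathbb R$ and $v_i\in M_i$, that satisfy (1).*

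We attach an index $i$ to the data (4) of $\phi_i$. A product of bordered cones is bordered, and its pencils are those of the factors.

**Definition 4** *Let $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$ have real dimension $d$. A design is a real-linear map $G:\mathbb R^m\to\mathbb D^{w\times k}$ with*

$$G(y)^*G(y)=\|y\|^2I_k\quad\text{for all }y.$$

*Its rate is $m/(dw)$. We denote the least possible $w$ by $w_{\mathbb D}(k,m)$, and we put*

$$c_{\mathbb D}(k)=\inf_{m\ge1}\frac{d\,w_{\mathbb D}(k,m)}{m}.$$

Designs always exist, for instance $G(y)=I_k\otimes y$. Stacking designs in disjoint variables shows that $w_{\mathbb D}(k,m)$ is subadditive in $m$. So if the infimum is attained at $m$, it is attained at every multiple of $m$.

## 3 Descriptions and orthogonal designs

In this section $\mathcal K$ is a bordered cone.

### 3.1 From descriptions to designs and back

An *$m$-fold embedding* of a pencil $\phi$ on $M$ consists of a pencil $\psi$ on a space $W$ and of maps $B(y):M\to W$, linear in $y\in\mathbb R^m$, whose ranges span $W$ and which satisfy

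$$\psi(x)B(y)=B(y)\phi(x),\qquad B(y)^TB(y)=\|y\|^2I. \tag{5}$$

The pencils $\psi$ and $\phi$ then have the same constituents.

**Lemma 2** *The least dimension of $W$ in an $m$-fold embedding of $\phi$ is $\sum_\alpha d_\alpha n_\alpha\,w_{\mathbb D_\alpha}(k_\alpha,m)$.*

**Proof:** Write $W\cong\bigoplus M_\alpha^{w_\alpha}$. By Schur's lemma, the first condition in (5) says that $B(y)$ is a direct sum of matrices $G_\alpha(y)\in\mathbb D_\alpha^{w_\alpha\times k_\alpha}$. The second says that each $G_\alpha$ is a design. This gives the lower bound. Conversely, designs with the least $w_\alpha$ give maps satisfying (5). Their ranges span $W$, by the lower bound applied to that span. ∎

**Lemma 3** *Given $m$-fold embeddings $(\psi_i,W_i,B_i)$ of the $\phi_i$, there is a description of $\mathcal K$ of size $\sum_i(m+\dim W_i)$ and multiplicity at least $m$.*

**Proof:** Define $C_i(v):\mathbb R^m\to W_i$ by $C_i(v)y=B_i(y)v$. Let $L$ be the direct sum of the blocks

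$$L_i(z)=\begin{pmatrix}t_iI_m&C_i(v_i)^T\\C_i(v_i)&\psi_i(x)\end{pmatrix}.$$

We have $\psi_i(x)\succ0$ exactly when $\phi_i(x)\succ0$. In that case (5) gives

$$C_i(v)^T\psi_i(x)^{-1}C_i(v)=\langle v,\phi_i(x)^{-1}v\rangle I_m .$$

Taking Schur complements, we see that $L_i(z)\succ0$ if and only if the $i$th matrix in (1) is positive definite. So $L$ is a description.

Let $z\in\partial\mathcal K$. For some $i$ the matrix in (1) has a kernel vector $(\tau,u)\ne0$. The quadratic form of $L_i(z)$ takes at $(\tau y,B_i(y)u)$ the value

$$\|y\|^2\big(t_i\tau^2+2\tau\langle v_i,u\rangle+\langle u,\phi_i(x)u\rangle\big)=0.$$

These vectors form an $m$-dimensional space. Since $L_i(z)\succeq0$, they lie in its kernel. ∎

The next lemma shows that no description can do better than this construction.

**Lemma 4** *If $\mathcal K$ has a description of size $N$ and multiplicity at least $m$, then the $\phi_i$ have $m$-fold embeddings with $\sum_i(m+\dim W_i)\le N$.*

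**Proof:** We use the following elementary fact: if $P\pm Q\succeq0$ for symmetric matrices $P,Q$, then $\ker P\subseteq\ker Q$.

*Kernels along faces.* Let $L$ be the description. For $u\in M_i$ define the subspaces

$$H_i(u)=\{z:\ v_i=\phi_i(x)u,\ t_i=\langle u,\phi_i(x)u\rangle\},\qquad U_i(u)=\bigcap_{z\in H_i(u)}\ker L(z).$$

Let $z_i(u)$ be the point of $H_i(u)$ with $x=e$ and $(t_j,v_j)=(1,0)$ for $j\ne i$. On $H_i(u)$ the $i$th matrix in (1) is the singular matrix $(u\ \ I)^T\phi_i(x)(u\ \ I)$. Hence $z_i(u)\in\partial\mathcal K$, and $\mathcal K$ contains a neighborhood of $z_i(u)$ in $H_i(u)$. By the fact above,

$$U_i(u)=\ker L(z_i(u)),\qquad \dim U_i(u)\ge m.$$

For $a\in M_i$ the substitution

$$(t_i,v_i)\mapsto\big(t_i+2\langle a,v_i\rangle+\langle a,\phi_i(x)a\rangle,\ v_i+\phi_i(x)a\big)$$

acts on the $i$th matrix by congruence, so it is an automorphism of $\mathcal K$. It maps $H_i(u)$ onto $H_i(u+a)$ and preserves every $H_j(u')$ with $j\neq i$. After composing $L$ with such automorphisms, we may assume that for every $i$ the dimension of $U_i(u)$ is least at $u=0$. Then $L(z_i(u))$ has constant rank near $u=0$. So the orthogonal projector $\Pi_i(u)$ onto $U_i(u)$ is smooth there. Put $U_i=U_i(0)$.

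*Differentiating the kernels.* Write

$$L(z)=\Psi(x)+\sum_j\big(t_jT_j+R_j(v_j)\big).$$

For $y\in U_i$ and $u\in M_i$ expand

$$\xi(s)=\Pi_i(su)y=y-s\,\beta_i(y,u)+s^2\zeta+\mathcal O(s^3).$$

The map $\beta_i$ is bilinear. Since $\xi(s)\in U_i(su)$, we have for all $x$, all $j\ne i$ and all $v\in M_j$

$$\big[\Psi(x)+sR_i(\phi_i(x)u)+s^2\langle u,\phi_i(x)u\rangle T_i\big]\xi(s)=0,\qquad T_j\xi(s)=R_j(v)\xi(s)=0 .$$

The terms of order zero and one give

$$\Psi(x)y=0,\qquad T_jy=0, \tag{6}$$

$$\Psi(x)\beta_i(y,u)=R_i(\phi_i(x)u)y,\qquad R_j(v)\beta_i(y,u)=0. \tag{7}$$

In particular $\Psi(e)\beta_i(y,u)=R_i(u)y$. Now take the term of order two at $x=e$ and multiply it by $y^T$. The vector $\zeta$ drops out by (6), leaving

$$\beta_i(y,u)^T\Psi(e)\beta_i(y,u)=\|u\|^2\,y^TT_iy. \tag{8}$$

*The embeddings.* The matrix $\Psi(e)+\sum_jT_j$ is positive definite. So by (6), $T_i$ is positive definite on $U_i$ and annihilates $U_j$ for $j\ne i$. Hence the sum of the $U_i$ is direct. It lies in $\ker\Psi(e)$, and therefore

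$$W=\mathbb R^N/\ker\Psi(e)$$

has dimension at most $N-qm$.

For small $\epsilon$ the points $(e\pm\epsilon x,0,\dots,0)$ lie in $\mathcal K$. Thus $\Psi(e)$ defines an inner product on $W$, and every $\Psi(x)$ vanishes on $\ker\Psi(e)$. Let $\psi(x)$ be the self-adjoint operator on $W$ that represents the form $\Psi(x)$ in this inner product.

Identify an $m$-dimensional subspace of $U_i$, with the inner product $T_i$, with $\mathbb R^m$. Let $B_i(y)u$ be the class of $\beta_i(y,u)$ in $W$. By (7),

$$\Psi(x)\beta_i(y,u)=\Psi(e)\beta_i(y,\phi_i(x)u).$$

This is the first condition in (5), and (8) is the second. So the ranges of the $B_i(y)$ span an invariant subspace $W_i$ that carries an $m$-fold embedding of $\phi_i$. Finally, for $j\ne i$, (7) gives

$$\beta_j(y',u')^T\Psi(e)\beta_i(y,u)=y'^TR_j(u')\beta_i(y,u)=0 .$$

The $W_i$ are therefore mutually orthogonal, and $\sum_i\dim W_i\le N-qm$. ∎

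**Theorem 1** *Let $\mathcal K$ be a bordered cone and $m\ge1$. The least size of a description of $\mathcal K$ with multiplicity at least $m$ is*

$$\sum_{i=1}^q\Big(m+\sum_\alpha d_{i\alpha}n_{i\alpha}\,w_{\mathbb D_{i\alpha}}(k_{i\alpha},m)\Big).$$

**Proof:** Combine lemmas 2, 3 and 4. ∎

### 3.2 The best rate of a design

We bound the rate by tensoring a design with exterior multiplication, in the spirit of the Koszul flattenings of Landsberg and Ottaviani [LO15]. The test spaces are the primitive forms of Lefschetz theory. This choice was suggested by the inequalities of Eisenbud and Schreyer [ES09]. No results of these papers are needed.

Let $\Lambda=\bigoplus\Lambda^p$ be the exterior algebra of $\mathbb C^{2k}$. Index an orthonormal basis of $\mathbb C^{2k}$ by $j=\pm1,\dots,\pm k$, and let $\sigma_j$ be the sign of $j$. Let $\varepsilon_j$ be exterior multiplication by the $j$th basis vector, and let $\iota_j=\varepsilon_j^*$. The $\varepsilon_j$ anticommute, and $\iota_j\varepsilon_l+\varepsilon_l\iota_j=\delta_{jl}$. For $\Omega=\sum_{j>0}\varepsilon_j\varepsilon_{-j}$ these rules give

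$$[\Omega^*,\varepsilon_j]=\sigma_j\iota_{-j},\qquad[\Omega^*,\iota_j]=0,\qquad[\Omega^*,\Omega]=(k-p)I\ \text{ on }\Lambda^p. \tag{9}$$

Put $P^p=\Lambda^p\cap\ker\Omega^*$. Let $P^{a,b}\subseteq P^{a+b}$ consist of the forms with $a$ positive and $b$ negative indices. By (9), $\Omega$ vanishes on $P^k$ and is injective on $\Lambda^p$ for $p<k$. Hence for $p\le k$ and $a+b\le k$,

$$\dim P^p=\binom{2k}{p}-\binom{2k}{p-2},\qquad \dim P^{a,b}=\binom ka\binom kb-\binom k{a-1}\binom k{b-1}. \tag{10}$$

In particular

$$\frac{\dim P^{k-1}}{\dim P^k}=\frac{2k}{k+3}. \tag{11}$$

**Lemma 5** *Let $A_j:V\to W$, $j=\pm1,\dots,\pm k$, be linear maps between complex inner product spaces such that*

$$A_j^*A_l+\sigma_j\sigma_lA_{-l}^*A_{-j}=\delta_{jl}I. \tag{12}$$

*Put $E=\sum A_j\otimes\varepsilon_j$, $F=\sum\sigma_jA_j\otimes\iota_{-j}$ and $D=E-\frac12\Omega F$. Then $D$ maps $V\otimes P^{k-1}$ injectively into $W\otimes P^k$.*

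**Proof:** By (12), $\sum A_j^*A_j=kI$. Let $Z=\sum_{j,l}A_j^*A_l\otimes\varepsilon_l\iota_j$. On $V\otimes\Lambda^{k-1}$ we have

$$E^*E=kI-Z,\qquad F^*F=\sum_{j,l}\sigma_j\sigma_lA_{-l}^*A_{-j}\otimes\varepsilon_l\iota_j=(k-1)I-Z.$$

So $\|E\xi\|^2=\|\xi\|^2+\|F\xi\|^2$ there.

Now let $\xi\in V\otimes P^{k-1}$. By (9), $\Omega^*E\xi=F\xi$ and $\Omega^*F\xi=0$. Since $F\xi$ has degree $k-2$, also $\Omega^*\Omega F\xi=2F\xi$. Thus $\Omega^*D\xi=0$, and the sum $E\xi=D\xi+\frac12\Omega F\xi$ is orthogonal. Therefore

$$\|D\xi\|^2=\|E\xi\|^2-\tfrac12\|F\xi\|^2=\|\xi\|^2+\tfrac12\|F\xi\|^2 ,$$

and $D$ is injective. ∎

**Theorem 2** *For every $k\ge1$ the numbers $c_{\mathbb D}(k)$ are given by (3), and each infimum is attained.*

**Proof:** *Quaternions.* Write a design as $G=G_1+G_2\mathbf j$ with complex $G_1,G_2$. Its complex representation

$$\hat G=\begin{pmatrix}G_1&G_2\\-\bar G_2&\bar G_1\end{pmatrix}$$

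satisfies $\hat G(y)^*\hat G(y)=\|y\|^2I_{2k}$. Label its columns $1,\dots,k,-1,\dots,-k$, and write column $j$ as $C_jy$ with $C_j\in\mathbb C^{2w\times m}$. Since $y$ is real, the identity means that

$$C_j^*C_l+(C_j^*C_l)^T=2\delta_{jl}I .$$

We also have $C_{-j}=\sigma_jJ\bar C_j$ with $J=\begin{pmatrix}0&-I\\I&0\end{pmatrix}$. Hence $(C_j^*C_l)^T=\sigma_j\sigma_lC_{-l}^*C_{-j}$, and the maps $A_j=C_j/\sqrt2$ satisfy (12). Lemma 5 gives $m\dim P^{k-1}\le2w\dim P^k$. By (11) this says $4w/m\ge4k/(k+3)$.

To attain the bound, take $V=P^k$, $W=P^{k-1}$ and $A_j=\iota_j|_V$. From (9),

$$\sigma_l[\Omega^*,\varepsilon_j\varepsilon_{-l}]=\delta_{jl}-\varepsilon_j\iota_l-\sigma_j\sigma_l\varepsilon_{-l}\iota_{-j}.$$

Both $\Omega$ and $\Omega^*$ vanish on $P^k$, so the compression of the left side to $P^k$ is zero. This proves (12).

Fix an orthonormal basis of $W$ and regard $V$ as a real euclidean space. Let $G(y)$ have the columns $g_j=A_jy+(A_{-j}y)\mathbf j$ for $j=1,\dots,k$. Then

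$$g_j^*g_l=y^*(A_j^*A_l+A_{-l}^*A_{-j})y+\big(y^*(A_j^*A_{-l}-A_l^*A_{-j})y\big)\mathbf j=\delta_{jl}\|y\|^2,$$

by (12) for the pairs $(j,l)$ and $(j,-l)$. This design has $m=2\dim P^k$ and $w=\dim P^{k-1}$, so it gives equality.

*Complex numbers.* Let $h=\lceil k/2\rceil$. For the lower bound we may delete a column if necessary and assume $k=2h-1$. Form the $A_j$ as in the first paragraph, with $G_2=0$. Then $\mathbb C^{2w}=W_+\oplus W_-$ with both summands of dimension $w$, and $A_j$ maps into the summand given by the sign of $j$. So $D$ restricts to an injection

$$\mathbb C^m\otimes P^{h-1,h-1}\longrightarrow (W_+\otimes P^{h,h-1})\oplus(W_-\otimes P^{h-1,h}).$$

Put $b_1=\binom k{h-1}=\binom kh$ and $b_2=\binom k{h-2}=\frac{h-1}{h+1}b_1$. By (10),

$$m(b_1^2-b_2^2)\le2w(b_1^2-b_1b_2).$$

Hence $2w/m\ge1+b_2/b_1=2h/(h+1)$.

For the converse, let $y\in\Lambda^h\mathbb C^{2h}$, and take as columns $k$ of the $2h$ vectors $g_j=(\varepsilon_jy,\overline{\iota_jy})$. Then

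$$g_j^*g_l=y^*(\iota_j\varepsilon_l+\varepsilon_l\iota_j)y=\delta_{jl}\|y\|^2.$$

Here $m=2\binom{2h}{h}$ and $w=2\binom{2h}{h-1}$, so $2w/m=2h/(h+1)$. This is the rate of Liang's designs.

*Real numbers.* A single column is an isometry, so $w\ge m$. For $y$ in the exterior algebra of $\mathbb R^k$, the columns $(\varepsilon_j+\iota_j)y$ form a design with $w=m=2^k$. This is the regular representation of the Clifford algebra used in [SA98]. ∎

**Theorem 3** *The trace parameter of every bordered cone is given by (2) and (3), and some description attains it.*

**Proof:** Divide the size in theorem 1 by $m$. The quotient is at least the right side of (2). By theorem 2, equality holds when $m$ is a common multiple of integers at which the finitely many $c_{\mathbb D_{i\alpha}}(k_{i\alpha})$ are attained. ∎

In particular the trace parameter is additive over products of bordered cones.

## 4 Application to homogeneous and symmetric cones

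### 4.1 Homogeneous cones

We use Ishi's matrix realization [Ish06], as presented in [GI14, §3.2]. Fix block sizes $\nu_1,\dots,\nu_\rho$. For $k<l$ let $\mathcal V_{lk}$ be spaces of real $\nu_l\times\nu_k$ matrices such that

- (V1) $\mathcal V_{lk}\mathcal V_{kj}\subseteq\mathcal V_{lj}$ for $j<k<l$;
- (V2) $\mathcal V_{lj}\mathcal V_{kj}^T\subseteq\mathcal V_{lk}$ for $j<k<l$;
- (V3) $AA^T\in\mathbb RI$ for all $A\in\mathcal V_{lk}$.

Let $\mathcal Z$ be the space of symmetric block matrices with $X_{ll}=x_lI$ and $X_{lk}\in\mathcal V_{lk}$.

**Proposition 1 (Ishi)** *The positive semidefinite matrices in $\mathcal Z$ form a homogeneous cone of rank $\rho$, and every homogeneous cone is linearly isomorphic to one of these. Each positive definite $X\in\mathcal Z$ equals $TT^T$, where $T$ is block lower triangular, $T_{kk}=\tau_kI$ with $\tau_k>0$, and $T_{lk}\in\mathcal V_{lk}$.*

Realizations by several inequalities go back to Vinberg [Vin63]; see also Yamasaki and Nomura [YN15]. We derive the form that we need.

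**Lemma 6** *Every homogeneous cone is linearly isomorphic to a bordered cone.*

**Proof:** Call an index $l$ *terminal* if $\mathcal V_{jl}=0$ for all $j>l$. Let $X'$ be the principal submatrix of $X\in\mathcal Z$ on the nonterminal indices. For terminal $l$ put $M_l=\bigoplus_{k<l}\mathcal V_{lk}$. We view its elements as block rows indexed by the nonterminal indices. Thus $X$ consists of the independent parts $X'$, $x_l$ and $R_l\in M_l$, with $l$ terminal.

Give $M_l$ the inner product $\langle R,S\rangle=\mathrm{Tr}(RS^T)/\nu_l$. By (V3), $RS^T+SR^T=2\langle R,S\rangle I$ on $M_l$. By (V2), $RS^T=0$ when $R$ and $S$ belong to different terminal indices.

Let $R_k\in\mathcal V_{lk}$, and let $j$ be nonterminal. If $j<k$, then $R_k\mathcal V_{kj}\subseteq\mathcal V_{lj}$. If $k<j<l$, then $R_k\mathcal V_{jk}^T\subseteq\mathcal V_{lj}$. If $j>l$, then $R_k\mathcal V_{jk}^T\subseteq\mathcal V_{jl}^T=0$. So

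$$\phi_l(X')R=RX'$$

defines a pencil on $M_l$, with $\phi_l(I)=I$.

If $X'\succ0$, then $\phi_l(X')\succ0$ and $R_lX'^{-1}=\phi_l(X')^{-1}R_l\in M_l$. The Schur complement of $X'$ in $X$ is therefore block diagonal, with blocks

$$\big(x_l-\langle R_l,\phi_l(X')^{-1}R_l\rangle\big)I .$$

It remains to show that $X'\succ0$ whenever all $\phi_l(X')\succ0$.

For nonterminal $k$, the largest $l$ with $\mathcal V_{lk}\ne0$ is terminal. Indeed, by (V3) a product of nonzero matrices in (V1) is nonzero.

Any $X'\succ0$ can be padded with identity blocks and factored by proposition 1. This gives $X'=T'T'^T$, where $T'$ is the nonterminal part of $T$. By the inclusions above, right multiplication by $T'$ or by $T'^T$ is a triangular operator on $M_l$. Hence

$$\det X'=\prod_k\tau_k^{2\nu_k},\qquad\det\phi_l(X')=\prod_k\tau_k^{2\dim\mathcal V_{lk}},\qquad\tau_k^2\le x_k .$$

Thus $\prod_l\det\phi_l(X')\to0$ when a positive definite $X'$ tends to a singular matrix. Now if all $\phi_l(X')\succ0$, the same holds along the segment from $I$ to $X'$. That segment can have no first singular point, so $X'\succ0$. ∎

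**Corollary 1** *The trace parameter of every homogeneous cone is rational and attained. It is given by (2) for the pencils of lemma 6.*

### 4.2 Symmetric cones and cones of rank three

For $n\ge2$ the quadratic cone in $\mathbb R^{n+1}$ is bordered, with $\phi(x)=xI_{n-1}$ and $x\in\mathbb R$. There is one real constituent, of dimension 1, so $r=2$. Theorem 1 says more: the least size for multiplicity $m$ is $m+w_{\mathbb R}(n-1,m)$. The trade-off between size and parameter is thus exactly Hurwitz's problem on products of sums of squares. For $m=1$ we recover the size $n$ of [LS26].

Next take the positive semidefinite matrices of order $n\ge3$ over $\mathbb D=\mathbb R,\mathbb C$ or $\mathbb H$. Here $\phi(X)v=Xv$ on $\mathbb D^{n-1}$. This pencil is irreducible with commutant $\mathbb D$, so $r=n$.

We turn to the exceptional cone. Write its elements as $\begin{pmatrix}t&v^*\\v&X\end{pmatrix}$, with $v\in\mathbb O^2=\mathbb R^{16}$, and put $\phi(X)v=Xv$. The identity $b(\bar bu)=|b|^2u$ in $\mathbb O$ shows that

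$$\phi(X)=x_0I+\sum_{i=1}^9x_i\Gamma_i,$$

where the $\Gamma_i$ are anticommuting symmetric involutions. The cubic determinant equals $\det X\cdot(t-\langle v,\phi(X)^{-1}v\rangle)$. An element of a simple euclidean Jordan algebra is positive definite exactly when its leading principal minors are positive [FK94]. So the exceptional cone is the bordered cone of $\phi$.

It is the first member of a family. Given $8j+1$ anticommuting symmetric involutions $\Gamma'_l$ of order $16^j$, the matrices $\Gamma_i\otimes I$ for $i\le8$ and $\Gamma_9\otimes\Gamma'_l$ are $8j+9$ such involutions of order $16^{j+1}$. For each $j\ge1$ let $\mathcal C_j$ be the bordered cone of the resulting pencil $\phi(x_0,\bar x)=x_0I+\sum_l x_l\Gamma'_l$ on $\mathbb R^{16^j}$.

**Corollary 2** *The cone $\mathcal C_j$ is homogeneous of rank 3 and dimension $16^j+8j+3$, and $r(\mathcal C_j)=16^j+1$. In particular the exceptional cone $\mathcal C_1$ has trace parameter 17. A symmetric cone of rank $\rho$ with $s$ exceptional factors has trace parameter $\rho+14s$.*

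**Proof:** Choose a basis in which $\Gamma'_{8j+1}=\mathrm{diag}(I,-I)$. The other involutions are then off-diagonal, and their lower blocks span a space $\mathcal V_{21}$ satisfying (V3). Place the border last, and let $\mathcal V_{31}$ and $\mathcal V_{32}$ consist of all row vectors. Proposition 1 shows that $\mathcal C_j$ is homogeneous of rank 3.

Every nonempty ordered product of distinct matrices among $\Gamma'_1,\dots,\Gamma'_{8j}$ anticommutes with one of these matrices, and so has trace zero. The $2^{8j}$ ordered products are therefore orthogonal, and they span all real matrices of order $16^j$. Thus $\phi$ is irreducible with commutant $\mathbb R$, and (2) gives $16^j+1$. The last claim follows from additivity and the classification of symmetric cones. ∎

We can restate this in terms of determinants. The cubic

$$f_j=t(x_0^2-\|\bar x\|^2)-\langle v,\phi(x_0,-\bar x)v\rangle$$

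vanishes on $\partial\mathcal C_j$. Suppose that $L$ describes $\mathcal C_j$ and $\det L=f_j^{\,m}g$ for a polynomial $g$. As in lemma 1, $\dim\ker L(z)$ is the order of vanishing of $\det L$ along a ray from $z$ into the interior. So $m(L)\ge m$, and

$$\deg g\ge(16^j-2)\,m .$$

Taking $m$ copies of (1) gives equality. For the exceptional determinant the least degree of such a cofactor is exactly $14m$.

### 4.3 Matrix-fractional cones

Let $n\ge2$, and let $\mathcal F_{\mathbb D}(n,k)$ be the closure of

$$\{(X,V,t):\ X=X^*\in\mathbb D^{n\times n},\ X\succ0,\ V\in\mathbb D^{n\times k},\ t\ge\mathrm{Tr}(V^*X^{-1}V)\}.$$

This is a homogeneous cone of rank $n+1$. It is bordered by the pencil $\phi(X)V=XV$, which consists of $k$ copies of the irreducible pencil on $\mathbb D^n$. Theorem 3 gives the following.

**Corollary 3** *For $n\ge2$ we have $r(\mathcal F_{\mathbb D}(n,k))=1+n\,c_{\mathbb D}(k)$. This equals the optimal barrier parameter $n+1$ exactly when $\mathbb D=\mathbb R$, or $\mathbb D=\mathbb C$ and $k\le2$, or $\mathbb D=\mathbb H$ and $k=1$.*

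Over the reals the obvious description has parameter $nk+1$, and the Clifford construction lowers it to $n+1$. Over $\mathbb C$ and $\mathbb H$ the best embeddings come from the exterior powers in theorem 2. For example, $r(\mathcal F_{\mathbb C}(2,3))=11/3$ and $r(\mathcal F_{\mathbb H}(2,2))=21/5$.

## 5 Conclusion

We have determined how much can be gained by embedding a homogeneous cone in large matrices and scaling the trace. The gain comes from constituents that are repeated within a pencil and from their commutants. Repetitions are free over the reals. They cost a factor below 2 over the complex numbers and below 4 over the quaternions. Each constituent still contributes at least its full order $n_\alpha$, even if its matrices have only two distinct eigenvalues. This is why the quadratic cone has trace parameter 2 while the exceptional cone has 17.

Auxiliary variables can change the answer. The cone $\mathcal F_{\mathbb H}(2,2)$ is a linear image of the cone of $4\times4$ positive semidefinite quaternion matrices, and $4<21/5$. We leave open the least trace parameter of a cone that projects onto the exceptional cone.
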